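# The Exact Worst-Case Benefit of Smoothing with a Fixed Parameter in Hybrid L-Shaped Methods

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine how much scenario-wise Moreau smoothing with a fixed parameter $\mu$ can help a cutting-plane method for linear two-stage stochastic programs with complete recourse. The recourse functions have mean squared Lipschitz constant at most $G^2$, a solution lies within distance $R$ of the starting point, and the problem size is unrestricted. Among all randomized methods that know the entire smoothed objective and use $k$ rounds of L-shaped cuts, the best worst-case error is exactly $GR/(\rho+\sqrt{\rho^2+k+1})$, where $\rho=2R/(\mu G)$. Hence, at an accuracy $\epsilon$ below $\mu G^2/4$, unlimited smoothing saves only the fraction $4\epsilon/(\mu G^2)$ of the roughly $G^2R^2/\epsilon^2$ rounds needed without it. One switch from smoothing to projected subgradient steps attains the bound, so repeated switching gains nothing in this worst case. The lower bound rests on a construction of different stochastic programs whose smoothed objectives coincide everywhere.**

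## I. Introduction

Stochastic programming [2] models decisions that must be taken before uncertain data are observed. This paper concerns finite two-stage linear programs with fixed recourse,

$$\underset{x\in\mathcal X}{\text{minimize}}\quad f(x)=c^Tx+\sum_{s=1}^N\pi_sQ_s(x),\tag{1}$$

where $\mathcal X=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$, scenario $s$ has probability $\pi_s$, and

$$Q_s(x)=\min_{y\ge0}\{q_s^Ty\mid Wy=h_s-T_sx\}.\tag{2}$$

The L-shaped algorithm [3], [4] solves (1) in rounds. A master node broadcasts a decision, and every scenario answers with a cutting plane. Convergence rates for regularized variants are given in [5], [6]. For a general $G$-Lipschitz convex function with a minimizer within distance $R$, accuracy $\epsilon$ takes on the order of $G^2R^2/\epsilon^2$ cuts [7]. Drori and Teboulle [8] showed that the exact optimal error after $k$ cuts is $GR/\sqrt{k+1}$.

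Smoothing [9] avoids this rate. Biel, Mai and Johansson [1] replace each $Q_s$ by its Moreau envelope with parameter $\mu$ and apply FISTA [10]. This takes $O(1/\epsilon)$ iterations when $\mu$ is proportional to $\epsilon$. A larger $\mu$ is faster but leaves a residual error, which they remove by warm-starting a regularized L-shaped algorithm. Their evidence for this hybrid is numerical, and they close by suggesting that repeated switching between the two kinds of iteration could improve it further.

Earlier work leaves the limits of such hybrids open. Yu [11] bounds the approximation error of averaged Moreau envelopes by $\mu G^2/2$. The same bias arises in federated optimization [12], where it has been bounded sharply for smooth strongly convex objectives [13]. These results do not address the cost of removing the bias with cuts. The lower bounds in [7], [8] do not allow proximal subproblems. The closest result that does is due to Woodworth and Srebro [14]. It gives $\Omega(1/\epsilon)$ passes for deterministic methods, and it cannot give more because the proximal parameter is unrestricted.

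In this work, we find the exact worst-case error of hybrids with a fixed $\mu$, over problems of unrestricted size. Even if smoothing iterations are free, accuracy $\epsilon$ can be guaranteed with $k\geq 0$ rounds of cuts if and only if

$$k+1\ \ge\ \frac{G^2R^2}{\epsilon^2}\Big(1-\frac{\epsilon}{B}\Big),\qquad B=\frac{\mu G^2}{4}.\tag{3}$$

Thus the rate $1/\epsilon^2$ returns as soon as $\epsilon$ falls a constant factor below $B$. The bound is attained with one switch. For feasible sets of dimension $d\le 8R^2/(\mu G)^2$ and $\epsilon\le B/64$, we show that the number of rounds is $\Theta(d\log(B/\epsilon))$.

The main construction hides any finite family of uniformly close piecewise linear convex functions behind a single smoothed objective. We combine it with three known ideas. The functions that we hide are variants of those in [7], analyzed by a coordinate scan as in [15]. The passage from a function of few Boolean variables to a univariate polynomial is symmetrization [16]. The upper bound uses a predicted subgradient, as in optimistic mirror descent [17].

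## II. Preliminaries

We assume complete recourse and that every $Q_s$ is finite on $\mathbb R^n$. Then $Q_s$ is *polyhedral*, meaning a maximum of finitely many affine functions. Let $G_s$ be its Lipschitz constant in the Euclidean norm $\|\cdot\|$.

Conversely, the function $\max_i(h-Tx)_i$ has the form (2) with

$$W=[\mathbf 1,\ -\mathbf 1,\ -I],\qquad q_s=(1,-1,0,\dots,0),$$

and this $W$ has complete recourse. By repeating affine pieces, any finite collection of polyhedral functions can be given the same $W$ and $q_s$. We therefore specify examples through their recourse functions.

For $G,R>0$, let $\mathcal P(G,R)$ be the class of programs (1), of any size and with a starting point $x_0\in\mathcal X$, such that

$$\sum_s\pi_sG_s^2\le G^2,\qquad \|x_0-x^\star\|\le R$$

for some optimal solution $x^\star$. We write $f^\star=f(x^\star)$.

### A. Smoothing

For $\nu>0$, define

$$Q_{s\nu}(x)=\min_{z\in\mathbb R^n}\Big\{Q_s(z)+\frac{\|z-x\|^2}{2\nu}\Big\},\qquad f_\nu(x)=c^Tx+\sum_s\pi_sQ_{s\nu}(x).$$

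The minimizer is denoted by $\operatorname{prox}_{\nu Q_s}(x)$. We use the following standard facts.

*Proposition 2.1 ([11], [18]):* The envelopes satisfy:

(i) $Q_{s\nu}$ is convex and has a $(1/\nu)$-Lipschitz gradient.

(ii) If $z=\operatorname{prox}_{\nu Q_s}(x)$, then $\nabla Q_{s\nu}(x)=(x-z)/\nu\in\partial Q_s(z)$.

(iii) $f_\nu\le f\le f_\nu+\nu G^2/2$.

### B. Hybrid Methods

Fix $\mu>0$. A *hybrid method* knows $A,b,c,\pi,x_0,G,R$ and $\mu$. It also has the following information in full and at no cost:

- **(S1)** $f_\mu(x)$ and $\nabla f_\mu(x)$ for all $x\in\mathbb R^n$;
- **(S2)** $Q_{s\nu}(x)$ and $\operatorname{prox}_{\nu Q_s}(x)$ for all $s$, all $\nu\ge\mu$ and all $x$ with $Ax=b$.

In addition, it performs at most $k$ *cut rounds*. In each round it chooses any $x\in\mathbb R^n$ and receives, for every scenario, $Q_s(x)$ and one subgradient. The rule that selects the subgradient is part of the instance. The method may be randomized and may compute without limit. It returns a point $\bar x\in\mathcal X$.

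This model includes the hybrid of [1] with any stepsizes, any regularization of the master problem and any number of switches. Some restriction in (S2) is necessary, since the values of $Q_{s\mu}$ on all of $\mathbb R^n$ determine $Q_s$. The model excludes methods that reduce the smoothing parameter below $\mu$. It also excludes progressive hedging [19], whose multipliers modify each scenario subproblem separately.

The quantity of interest is

$$\mathcal E_k=\inf_{\text{hybrid methods}}\ \sup_{\mathcal P(G,R)}\ \mathbb E[f(\bar x)-f^\star].$$

## III. Lower bound

Throughout, let $K=k+1$, $\rho=2R/(\mu G)$ and

$$\varepsilon_k=\frac{GR}{\rho+\sqrt{\rho^2+K}}.$$

Equivalently, $\varepsilon_k$ is the positive root of

$$\frac{K\varepsilon^2}{R^2}+\frac{4\varepsilon}{\mu}=G^2.\tag{4}$$

*Theorem 3.1:* For all $G,R,\mu>0$ and all integers $k\ge0$, it holds that $\mathcal E_k=\varepsilon_k$, and the infimum is attained. The lower bound holds even if $c=0$ and every $G_s\le G$.

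*Remark 3.1:* Condition (3) follows from (4). For example, at $\epsilon=B/10$, smoothing saves only ten percent of the rounds. Equation (4) also gives

$$\varepsilon_k\ge\frac{\sqrt5-1}{2}\min\Big\{B,\ \frac{GR}{\sqrt{k+1}}\Big\}.$$

The two terms are guarantees of smoothing alone (Remark 4.1) and of cuts alone. Combining the two techniques improves the better of these guarantees by at most the golden ratio. As $\mu\to\infty$, the theorem recovers the constant of [8].

We prove the lower bound in this section and the upper bound in Section IV.

### A. A hard allocation problem

A *test family* with parameters $L,w>0$ consists of a standard-form polyhedron $\mathcal U\subset\mathbb R^d$, a point $u_0\in\mathcal U$, a finite set $\mathcal F$ of functions, and one further function $\bar\phi$. All these functions are polyhedral and $L$-Lipschitz on $\mathbb R^d$, and each has a fixed subgradient selection, denoted by a prime. We require that every $\phi\in\mathcal F$ satisfies

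$$\bar\phi-w\le\phi\le\bar\phi\quad\text{on }\mathbb R^d,\tag{5}$$

and that $\phi$ and $\bar\phi$ have a common minimizer over $\mathcal U$ within distance $R$ of $u_0$.

The family is *$\delta$-hard* if every method that makes $k$ queries $u\mapsto(\phi(u),\phi'(u))$ and returns a point of $\mathcal U$ has expected error at least $\delta$ on a uniformly random $\phi\in\mathcal F$. By averaging over random seeds, it suffices to check deterministic methods.

*Lemma 3.2:* For every $d>K$, there is a test family with $L^2+4w/\mu=G^2$ that is $\delta$-hard for

$$\delta=\varepsilon_k\Big(1-\frac{K^2}{d-k}\Big).$$

*Proof:* Put $r=R/\sqrt K$, $L=\varepsilon_k/r$ and $w=\varepsilon_k$. The relation between $L$ and $w$ is then (4). We divide a budget among $d$ sites:

$$\mathcal U=\{u\ge0\mid\mathbf 1^Tu=Kr\},\qquad u_0=(Kr/d)\mathbf 1.$$

An unknown set $S$ of $K$ sites has demand $r$ each, and the largest shortage is penalized:

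$$\phi_S(u)=L\max\Big\{0,\ \max_i\big(r\mathbf 1_S(i)-u_i\big)\Big\}.$$

Let $\mathcal F=\{\phi_S:|S|=K\}$ and $\bar\phi=\phi_\emptyset+w$. Then (5) holds and $\bar\phi$ is constant on $\mathcal U$. The function $\phi_S$ attains its minimum $0$ at $r\mathbf 1_S$, and $\|r\mathbf 1_S-u_0\|^2=R^2(1-K/d)$.

To answer a query $u$, scan the sites in increasing order of $u_i$, breaking ties by index, and stop at the first $i\in S$. We have $\phi_{\{i\}}\le\phi_S$ everywhere, with equality at $u$. We return the value and a fixed subgradient of $\phi_{\{i\}}$ at $u$.

A deterministic method can thus be simulated by tests of the form "is $i\in S$?", with no site tested twice. Each query finds at most one new member and stops testing when it does. After the last query, continue testing until exactly $k$ members have been found. The string of outcomes has length at most $d$ and ends with its $k$th positive answer (it is empty if $k=0$). There are therefore at most $\binom dk$ strings.

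A string determines the output $\bar u$ and all members of $S$ except one, which we call $i(S)$. Different sets with the same string have different $i(S)$, so their values $\bar u_{i(S)}$ sum to at most $Kr$. Hence

$$\mathbb E\,\bar u_{i(S)}\le Kr\binom dk\Big/\binom dK=\frac{K^2r}{d-k}.$$

The claim follows from $\phi_S(\bar u)\ge L(r-\bar u_{i(S)})$. ■

### B. Two scenarios

We now turn a test family into stochastic programs. Write $x=(u,v)$ and set

$$c=0,\qquad\mathcal X=\mathcal U\times\{0\},\qquad x_0=(u_0,0),\qquad a=\sqrt{w/\mu}.$$

The equations $v=0$ are part of $Ax=b$. The extrapolated points of FISTA satisfy $Ax=b$, so the following small example already covers the hybrid of [1].

*Proposition 3.3:* Take a $\delta$-hard test family with $L^2+4w/\mu\le G^2$. Every hybrid method that uses (S1) only where $Ax=b$ has expected error at least $\delta$ on some program in $\mathcal P(G,R)$ with $N=2$ and $n=d+1$.

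*Proof:* For $\phi\in\mathcal F$ and scalar $v$, take two equally likely scenarios

$$Q_\pm(u,v)=\max\{P_\pm(u,v),\ \phi(u)\pm2av\},\qquad P_\pm(u,v)=\bar\phi(u)-w\pm av.$$

They are $\sqrt{L^2+4a^2}$-Lipschitz, and (5) gives $f(u,0)=\phi(u)$.

Let $\nu\ge\mu$. The proximal point of $P_\pm$ at $(u,0)$ has the form $(u',\mp\nu a)$. At this point, the second term of the maximum minus the first equals

$$\phi(u')-\bar\phi(u')+w-\nu a^2\le0.$$

Thus $Q_\pm\ge P_\pm$ everywhere, with equality at the proximal point. The two functions therefore have the same envelope value and proximal point at $(u,0)$, and these do not depend on $\phi$.

A cut round at any $(u,v)$ can be computed from $(\phi(u),\phi'(u))$. The result now follows from $\delta$-hardness. ■

With Lemma 3.2, two scenarios and $O(K^2/\zeta)$ variables force an error of at least $(1-\zeta)\varepsilon_k$ on such methods, for any $\zeta\in(0,1)$.

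### C. Programs with identical smoothing

The preceding example reveals $\phi$ through $f_\mu$ at points with $v\ne0$. We remove this information by spreading it over many scenarios and cancelling it with additional scenarios of small total probability.

Fix a test family and integers $m\ge2$ and $M\ge2m$. Let $\Delta$ be the unit simplex in $\mathbb R^M$. For $J\subset\{1,\dots,M\}$, $\beta\in\Delta$ and $v\in\mathbb R^M$, define

$$\tau_J(\beta)=\sum_{j\in J}(\beta_j-1/m)_+\in[0,1],$$

$$F_J^\phi(u,v)=\max_{\beta\in\Delta}\Big\{a\beta^Tv+(1-\tau_J(\beta))\bar\phi(u)+\tau_J(\beta)\phi(u)\Big\}.\tag{6}$$

The expression in braces is convex in $(u,v)$. It is concave in $\beta$, because $\tau_J$ is convex and $\phi\le\bar\phi$. It is also affine in $\beta$ on each cell cut from $\Delta$ by the hyperplanes $\beta_j=1/m$, so the maximum can be restricted to the vertices of these cells. Hence $F_J^\phi$ is polyhedral, with slopes $(\xi,a\beta)$ where $\|\xi\|\le L$ and $\beta\in\Delta$.

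Let $E^\phi_{J,\nu}$ be the Moreau envelope of $F^\phi_J$ with parameter $\nu$. For $J=\emptyset$ it does not depend on $\phi$, and we write $E_{\emptyset,\nu}$.

*Lemma 3.4:* The envelopes satisfy:

(i) If $I$ is any set of $m$ indices with the largest values of $v_j$, then $E^\phi_{J,\nu}(u,v)=E^\phi_{J\cap I,\nu}(u,v)$.

(ii) There are numbers $\gamma_J$, depending only on $m$ and $M$, such that

$$\sum_{j=1}^ME^\phi_{\{j\},\mu}=ME_{\emptyset,\mu}+\sum_J\gamma_JE^\phi_{J,\mu}\quad\text{on }\mathbb R^{d+M}\tag{7}$$

for every $\phi\in\mathcal F$. Moreover, $\sum_J|\gamma_J|\le C_m$, where $C_m$ does not depend on $M$.

*Proof:* For a continuous convex-concave function on a product of convex sets, one of them compact, the infimum and supremum can be exchanged [20]. Applying this to the definition of the envelope gives

$$E^\phi_{J,\nu}(u,v)=\max_{\beta\in\Delta}\Big\{a\beta^Tv-\frac{\nu a^2}{2}\|\beta\|^2+H(\tau_J(\beta))\Big\},\tag{8}$$

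where $H(\tau)$ is the envelope of $(1-\tau)\bar\phi+\tau\phi$ at $u$. By (5), $H$ is continuous and nonincreasing.

Suppose that a maximizer has $\beta_j>1/m$ for some $j\notin I$. Then $\beta_i<1/m$ for some $i\in I$. Move a small amount of mass from $j$ to $i$. This does not decrease $\beta^Tv$, strictly decreases $\|\beta\|^2$, and does not increase $\tau_J$, which contradicts optimality. For every $J$, we may therefore restrict (8) to those $\beta$ with $\beta_j\le1/m$ outside $I$. On this set $\tau_J=\tau_{J\cap I}$, proving (i).

For (ii), fix $(u,v)$ and consider

$$P(p)=\sum_Jp^{|J|}(1-p)^{M-|J|}E^\phi_{J,\mu}(u,v).$$

This is the expected envelope value when each index belongs to $J$ independently with probability $p$. By (i), only $m$ indices matter, so $P$ has degree at most $m$. Direct differentiation gives

$$P'(0)=\sum_jE^\phi_{\{j\},\mu}(u,v)-ME_{\emptyset,\mu}(u,v).$$

By Lagrange interpolation, $P'(0)=\sum_{l=0}^mc_lP(l/m)$ with coefficients $c_l$ that depend only on $m$. Thus (7) holds with

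$$\gamma_J=\sum_{l=0}^mc_l\,(l/m)^{|J|}(1-l/m)^{M-|J|},$$

where $0^0=1$. These numbers do not depend on $(u,v)$ or $\phi$, and $\sum_J|\gamma_J|\le\sum_l|c_l|=:C_m$. ■

Identity (7) expresses everything that $M$ scenarios reveal about $\phi$ with a total weight that is bounded independently of $M$.

*Theorem 3.5:* Fix a test family and $m\ge2$. There are an integer $M$, probabilities $\pi$, and, for every ordering $\omega=(\phi_1,\dots,\phi_{|\mathcal F|})$ of $\mathcal F$, polyhedral recourse functions on $\mathbb R^{d+M}$ such that:

(i) Every recourse function is $\sqrt{L^2+4w/\mu}$-Lipschitz.

(ii) $f(u,0)=\theta\phi_1(u)+(1-\theta)\bar\phi(u)+\text{const}$, with $(1-1/m)^2\le\theta\le1$.

(iii) The information (S1) and (S2) is the same for every $\omega$.

(iv) The subgradients can be selected so that a cut round at $(u,v)$ is a fixed function of $(u,v)$ and the list $(\phi_i(u),\phi_i'(u))_i$.

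*Proof:* Choose $M\ge m\max\{2,(|\mathcal F|+1)C_m\}$. We use $M$ *main* scenarios, each of weight $1$:

$$Q_j(u,v)=F^{\phi_1}_{\{j\}}(u,v+\mu ae_j)+av_j,\qquad j=1,\dots,M.$$

For each pair $(J,i)$ we add a *correcting* scenario with recourse function $F_J^{\phi_i}$. Its weight is $|\gamma_J|-\gamma_J$ if $i=1$, and $|\gamma_J|$ otherwise. Discard scenarios of weight zero and divide by the total weight $Z$ to obtain $\pi$. The correcting weights sum to at most $(|\mathcal F|+1)C_m\le M/m$, so $M/Z\ge1-1/m$.

All slopes have the form $(\xi,a\beta+ae_j)$ or $(\xi,a\beta)$. Their squared norms are at most $L^2+4a^2$, proving (i).

At $v=0$, the expression maximized in $Q_j$ is

$$w\beta_j+\bar\phi(u)-(\beta_j-1/m)_+\big(\bar\phi(u)-\phi_1(u)\big).$$

By (5), it is nondecreasing in $\beta_j$. Hence

$$Q_j(u,0)=w+\bar\phi(u)/m+(1-1/m)\phi_1(u).$$

Every correcting scenario equals $\bar\phi(u)$ at $v=0$, with the maximum attained by the uniform $\beta$. This proves (ii) with $\theta=(1-1/m)M/Z$.

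For (iii), completing the square gives

$$Q_{j\nu}(u,v)=E^{\phi_1}_{\{j\},\nu}\big(u,v-(\nu-\mu)ae_j\big)+av_j-\nu a^2/2.\tag{9}$$

Taking $\nu=\mu$ and applying (7), we obtain

$$Zf_\mu=ME_{\emptyset,\mu}+a\mathbf 1^Tv-\frac{Mw}{2}+\sum_J|\gamma_J|\sum_{\phi\in\mathcal F}E^\phi_{J,\mu}.$$

The right-hand side does not depend on $\omega$, which settles (S1).

For (S2), let $v=0$ and $\nu\ge\mu$. In (9), coordinate $j$ of the second argument is a smallest one. We can therefore choose $I$ without $j$ in Lemma 3.4(i), and $E^{\phi_1}_{\{j\},\nu}$ equals $E_{\emptyset,\nu}$ at that point. For a correcting scenario, every set $I$ of size $m$ is admissible at $v=0$. Applying the lemma with two disjoint sets gives $E^{\phi_i}_{J,\nu}(u,0)=E_{\emptyset,\nu}(u,0)$.

In both cases the gradients also agree, because $E^\phi_{J,\nu}\le E_{\emptyset,\nu}$ everywhere and both functions are differentiable. By Proposition 2.1(ii), the proximal points do not depend on $\omega$ either.

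Finally, the maximization in (6) involves $\phi$ only through $\phi(u)$. Select a maximizer $\beta$ by a fixed rule and put $\tau=\tau_J(\beta)$. Then $((1-\tau)\bar\phi'(u)+\tau\phi'(u),\,a\beta)$ is a subgradient of $F^\phi_J$, proving (iv). ■

The correcting scenarios answer for all members of $\mathcal F$. It remains to show that this does not help to identify $\phi_1$.

*Corollary 3.6:* If a $\delta$-hard test family satisfies $L^2+4w/\mu\le G^2$, then every hybrid method has worst-case expected error at least $\delta$ over the programs of Theorem 3.5.

*Proof:* By Theorem 3.5(i) and (ii) and the common minimizer, these programs belong to $\mathcal P(G,R)$, and on $\mathcal U$,

$$f(u,0)-f^\star\ge\theta\Big(\phi_1(u)-\min_{\mathcal U}\phi_1\Big).$$

Draw $\omega$ uniformly and fix the random seed of the method. By (iii) and (iv), its actions are determined by the *transcript*, which lists $(\phi_i(u),\phi_i'(u))$ for all $i$ and all past cut rounds.

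Consider a possible transcript, and let $\phi,\psi\in\mathcal F$ both give the answers recorded for $i=1$. Exchanging $\phi$ and $\psi$ in any ordering that generates this transcript leaves the transcript unchanged. It therefore has the same probability given $\phi_1=\phi$ as given $\phi_1=\psi$.

Take the ratio of these probabilities for two consecutive rounds. Given $\phi_1$ and the past transcript, the distribution of the next answers for $i\ge2$ depends on $\phi_1$ only through its own past and current answers. A simulator can thus query $\phi_1$ once per round and sample all other answers from the correct distribution.

By $\delta$-hardness, the expected error of the hybrid method is at least $\theta\delta$. Letting $m\to\infty$ completes the proof. ■

Combining Lemma 3.2 and Corollary 3.6 and letting $d\to\infty$ proves $\mathcal E_k\ge\varepsilon_k$.

*Remark 3.2:* The equations $v=0$ are needed only for (S2). Choosing $\beta=e_j$ in main scenario $j$, and the uniform $\beta$ in the correcting scenarios, shows that $f(u,v)\ge f(u,0)$ for all $v\ge0$. For methods that use only (S1) and cuts, the lower bound therefore also holds on $\mathcal U\times\mathbb R^M_+$.

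## IV. An optimal hybrid

### A. Predicting the cuts

The matching method rests on one inequality. A cut that lies high at a nearly stationary point of $f_\mu$ has a slope that the smoothed gradient partly predicts.

*Lemma 4.1:* Let $\hat x,x\in\mathbb R^n$ and $g_s\in\partial Q_s(x)$. Put

$$g=c+\sum_s\pi_sg_s,\qquad\ell(z)=f(x)+g^T(z-x),\qquad\hat g=2\nabla f_\mu(\hat x)-c.$$

Then

$$\ell(\hat x)-f^\star\le\nabla f_\mu(\hat x)^T(\hat x-x^\star)+\frac\mu4\big(G^2-\|g-\hat g\|^2\big).$$

*Remark 4.1:* Taking $x=\hat x$ shows that every minimizer of $f_\mu$ over $\mathcal X$ has error at most $B=\mu G^2/4$. This is half the bound implied by Proposition 2.1(iii). Since $\varepsilon_0\to B$ as $R\to\infty$, no method using only (S1) and (S2) can guarantee a smaller constant for all $R$.

*Proof:* Let $p_s=\nabla Q_{s\mu}(\hat x)$ and $z_s=\hat x-\mu p_s$, so that $p_s\in\partial Q_s(z_s)$. The scenario cut $\ell_s(z)=Q_s(x)+g_s^T(z-x)$ lies below $Q_s$. Therefore

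$$\ell_s(\hat x)\le Q_s(z_s)+\mu g_s^Tp_s,\qquad Q_s(x^\star)\ge Q_s(z_s)+p_s^T(x^\star-\hat x)+\mu\|p_s\|^2.$$

Subtracting gives

$$\ell_s(\hat x)-Q_s(x^\star)\le p_s^T(\hat x-x^\star)+\frac\mu4\big(\|g_s\|^2-\|g_s-2p_s\|^2\big).$$

Average over $s$, apply Jensen's inequality to the last term, and add $c^T(\hat x-x^\star)$. ■

### B. One switch

Define

$$\chi=\sqrt{\rho^2+K},\qquad\alpha=\frac\rho\chi,\qquad\eta=\frac{\alpha\mu}{2}=\frac{R}{G\chi},\qquad\lambda=\frac{\alpha\eta K}{(1-\alpha)^2}.$$

With $\Pi_{\mathcal X}$ the Euclidean projection, the method is

$$\begin{aligned}
\hat x&=\arg\min_{x\in\mathcal X}\Big\{f_\mu(x)+\frac{\|x-x_0\|^2}{2\lambda}\Big\},\\
x_1&=\Pi_{\mathcal X}(\hat x-\eta\hat g),\qquad\hat g=2\nabla f_\mu(\hat x)-c,\\
x_{t+1}&=\Pi_{\mathcal X}(x_t-\eta g^t),\qquad t=1,\dots,k,
\end{aligned}\tag{10}$$

where $g^t$ is the subgradient of $f$ obtained from a cut round at $x_t$. It returns $\bar x=\frac1K\sum_{t=1}^Kx_t$. The smoothing phase passes on only the point $x_1$, and only aggregated cuts are used afterwards.

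*Theorem 4.2:* On every program in $\mathcal P(G,R)$, method (10) satisfies $f(\bar x)-f^\star\le\varepsilon_k$.

*Proof:* Let $z=\alpha\hat x+(1-\alpha)x^\star\in\mathcal X$ and

$$V_t=\frac{\|x_t-z\|^2}{2\eta}+\hat g^T(x_t-z).$$

Every projected step $x^+=\Pi_{\mathcal X}(x-\eta g)$ satisfies

$$2\eta\,g^T(x^+-z)\le\|x-z\|^2-\|x^+-z\|^2-\|x^+-x\|^2.$$

For the first step, this gives $V_1\le\|\hat x-z\|^2/(2\eta)$. For $t\le k$, it gives

$$\begin{aligned}
(g^t)^T(x_t-z)&\le V_t-V_{t+1}+(g^t-\hat g)^T(x_t-x_{t+1})-\frac{\|x_t-x_{t+1}\|^2}{2\eta}\\
&\le V_t-V_{t+1}+\frac\eta2\|g^t-\hat g\|^2.
\end{aligned}$$

Let $g^K$ be the subgradient at $x_K$, which the method need not compute. Young's inequality gives $(g^K)^T(x_K-z)\le V_K+\frac\eta2\|g^K-\hat g\|^2$. Summing,

$$\sum_{t=1}^K(g^t)^T(x_t-z)\le\frac{(1-\alpha)^2\|\hat x-x^\star\|^2}{2\eta}+\frac\eta2\sum_{t=1}^K\|g^t-\hat g\|^2.\tag{11}$$

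Let $\ell^t$ be the aggregated cut at $x_t$. Since $\ell^t(x^\star)\le f^\star$,

$$f(x_t)-f^\star\le(g^t)^T(x_t-z)+\alpha\big(\ell^t(\hat x)-f^\star\big).$$

Average over $t$, and apply (11) and Lemma 4.1. The terms $\|g^t-\hat g\|^2$ cancel because $\eta/2=\alpha\mu/4$. By convexity and the definition of $\lambda$,

$$f(\bar x)-f^\star\le\alpha\Big(\frac{\|\hat x-x^\star\|^2}{2\lambda}+\nabla f_\mu(\hat x)^T(\hat x-x^\star)+B\Big).$$

The optimality condition for $\hat x$ yields

$$\nabla f_\mu(\hat x)^T(\hat x-x^\star)\le\frac{(x_0-\hat x)^T(\hat x-x^\star)}{\lambda}\le\frac{\|x_0-x^\star\|^2-\|\hat x-x^\star\|^2}{2\lambda}.$$

Consequently,

$$f(\bar x)-f^\star\le\frac{\alpha\|x_0-x^\star\|^2}{2\lambda}+\alpha B.\tag{12}$$

Using $K=\chi^2-\rho^2$, the right-hand side is at most

$$\frac{GR}{2\chi}\cdot\frac{\chi-\rho}{\chi+\rho}+\frac{GR}{2\chi}=\frac{GR}{\chi+\rho}=\varepsilon_k.$$

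This also completes the proof of Theorem 3.1. ■

### C. Cost of the smoothing phase

The first line of (10) need not be solved exactly.

*Proposition 4.3:* For $\zeta\in(0,1]$, finitely many evaluations of $\nabla f_\mu$ followed by $k$ cut rounds give error at most $(1+\zeta)^2\varepsilon_k$. If $K\ge\rho^2$, then $O\big((1+\rho)\log((2+\rho)/\zeta)\big)$ evaluations suffice.

*Proof:* Let $\Psi$ be the objective in the first line of (10), with minimizer $x^\circ$ over $\mathcal X$. It is $(1/\lambda)$-strongly convex and $(\kappa/\lambda)$-smooth, where $\kappa=1+\lambda/\mu$. Given an approximate minimizer $x'$, set

$$\hat x=\Pi_{\mathcal X}\Big(x'-\frac\lambda\kappa\nabla\Psi(x')\Big),\qquad e=\lambda\big(\nabla\Psi(\hat x)-\nabla\Psi(x')\big)+\kappa(x'-\hat x).$$

The optimality condition of this projection shows that $\hat x$ solves the first line of (10) exactly when $x_0$ is replaced by $x_0+e$. The projected gradient map is nonexpansive and fixes $x^\circ$, so

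$$\|e\|\le2\kappa\|x'-\hat x\|\le4\kappa\|x'-x^\circ\|.$$

The derivation of (12) did not use feasibility of $x_0$. The stated error bound therefore holds once $\|x'-x^\circ\|\le\zeta R/(4\kappa)$.

Started at distance $D$ from $x^\circ$, FISTA has objective gap at most $2\kappa D^2/(\lambda j^2)$ after $j$ steps [10]. Restarting it every $\lceil4\sqrt\kappa\rceil$ steps thus halves the distance each time. Comparing $\Psi(x^\circ)$ with $\Psi(x^\star)$ and using Proposition 2.1(iii) gives

$$\|x_0-x^\circ\|^2\le R^2+\lambda\mu G^2.$$

If $K\ge\rho^2$, then $\lambda/\mu=\rho^2(\chi+\rho)/(2(\chi-\rho))\le3\rho^2$. Hence $\kappa\le1+3\rho^2$ and $\|x_0-x^\circ\|^2\le13R^2$, which gives the count. ■

## V. Feasible sets of small dimension

Cutting-plane methods converge linearly when there are few first-stage decisions. The construction of Section III also measures the value of smoothing in this regime. Let $\mathcal E_k^d$ be defined as $\mathcal E_k$, but over programs with $\dim\mathcal X\le d$.

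*Theorem 5.1:* If $1\le d\le2\rho^2$, then

$$\frac{B}{32}\,256^{-k/d}\le\mathcal E^d_k\le4B\,(1-1/\mathrm e)^{k/d}.$$

In particular, accuracy $\epsilon\le B/64$ takes $\Theta(d\log(B/\epsilon))$ cut rounds.

*Proof:* Let $\mathcal X_R$ be the part of $\mathcal X$ within distance $R$ of $x_0$. The information (S1) determines the compact convex set

$$\mathcal C=\Big\{x\in\mathcal X_R\ \Big|\ f_\mu(x)\le\min_{\mathcal X_R}f_\mu+2B\Big\}.$$

By Proposition 2.1(iii), $x^\star\in\mathcal C$ and $f-f^\star\le4B$ on $\mathcal C$. On a compact convex set of dimension at most $d$, the center-of-gravity method with $k$ cuts has error at most $(1-1/\mathrm e)^{k/d}$ times the variation of the objective [21, Theorem 2.1]. This proves the upper bound.

For the lower bound, we hide a version of the nested cubes of [7], [15]. Put $L=G/\sqrt2$, $r=B/L$ and $w=B/2$. Then $L^2+4w/\mu=G^2$ and $r\sqrt d\le R$. Let

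$$D=\lceil(2k+1)/d\rceil,\qquad r_l=4^{-l}r,\qquad\mathcal U=\mathbb R^d_+,\qquad u_0=z_0=r\mathbf 1.$$

For sign vectors $\sigma_1,\dots,\sigma_D\in\{\pm1\}^d$, define

$$z_l=z_{l-1}+2r_l\sigma_l,\qquad\delta_l(u)=(\|u-z_l\|_\infty-r_l)_+,\qquad\phi_\sigma=L\max_{0\le l\le D}4^{-l}\delta_l.$$

The cubes with centers $z_l$ and half-widths $r_l$ are nested, so $\delta_{l'}\le\delta_l+2r_l$ for $l'>l$. Hence (5) holds with $\bar\phi=L\delta_0+w$. Both $\phi_\sigma$ and $\bar\phi$ are minimized at $z_D$, which is within distance $R$ of $u_0$. This is therefore a test family.

To answer a query $u$, read the signs level by level, and within level $l$ in decreasing order of $|u_i-z_{l-1,i}|$, breaking ties by index. Stop at the first *mismatch*, meaning $\sigma_{l,i}\ne\operatorname{sign}(u_i-z_{l-1,i})$, where $\operatorname{sign}(0)=1$.

If the scan stops at $(l,i)$, then $|u_i-z_{l,i}|=|u_i-z_{l-1,i}|+2r_l$, and no later coordinate of this level gives a larger value. Thus $\delta_l(u)\ge r_l$, and $\delta_{l'}(u)\le3\delta_l(u)$ for $l'>l$. The deeper levels are therefore inactive. The signs read determine an active affine piece of $\phi_\sigma$, which we return. Moreover, $\phi_\sigma(u)\ge16^{-D}B$ whenever a mismatch occurs.

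Treat the output as query number $k+1$. When a sign is read for the first time, it is a mismatch with probability $1/2$, independently of the past. If the output has no mismatch, then all $dD\ge2k+1$ signs have been read, and at most $k$ of them were mismatches at first reading. This has probability at most $1/2$. The family is therefore $(16^{-D}B/2)$-hard. Since $D\le2k/d+1$, Corollary 3.6 completes the proof. ■

## VI. Concluding remarks

We have determined how far the hybrid approach of [1] can be improved, in worst-case cut rounds, while the smoothing parameter stays fixed. By Theorem 3.1, smoothing alone reaches the error $\mu G^2/4$. Below that level it saves exactly the fraction of rounds given by (3). By Theorem 4.2, one switch obtains the whole saving when the problem size is unrestricted and $G$, $R$ and $k$ are known. Keeping the rate $O(1/\epsilon)$ as $\epsilon\to0$ thus requires different subproblems, such as those with a smaller $\mu$.

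These statements do not rule out gains from repeated switching on particular instances or in small dimension. We also do not claim that the level-regularized second phase of [1] attains the optimal constant.

Two questions remain. The programs of Theorem 3.5 have very many scenarios, unlike those of Proposition 3.3, and we do not know whether polynomially many suffice to hide the solution from $f_\mu$ everywhere. We also do not know whether evaluating $f_\nu$ for several $\nu\ge\mu$ at points with $Ax\ne b$ can improve on (3).
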